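\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\one{\mathbf{1}}

\begin{document}
\title{Random sampling with arbitrary frequencies and fewer than $n\log n$ nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized Kaczmarz method converges at a rate governed by a condition number. One of its first applications was to recover a trigonometric polynomial from its values at random nodes. For a general set of $n$ frequencies, this condition number has been under control only when the number of nodes is of order $n\log n$, and for general bounded orthonormal systems that many nodes are necessary. We show that exponentials on a torus behave much better. For {\em every} set of $n$ frequencies in $\Z^d$ of $\ell_1$-norm at most $N$, and $0<\eta\le1$, already $\lceil(1+\eta)n\rceil$ independent uniform nodes give a condition number at most $\exp(C\eta^{-4}\log^2 n\,\log(nN))$ with high probability. With no restriction on $N$, for $0<\eps\le1$ and large $n$, we show that $C\eps^{-1}n(\log\log n)^3$ nodes suffice, with high probability, for the randomized Kaczmarz method to use $O(n^{2+\eps})$ operations per digit of accuracy. On an event of high probability, least squares then has asymptotically the smallest possible mean noise amplification. No constant depends on the dimension $d$.
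\end{abstract}

\section{Introduction and state of the art}

Let $\Gamma\subset\Z^d$ be a set of $n\ge2$ frequencies, let $\T=\mathbb R/\Z$, and write $e(s)=e^{2\pi is}$. We consider the recovery of a trigonometric polynomial $f(t)=\sum_{\gamma\in\Gamma}x_\gamma e(\gamma\cdot t)$ from its values at nodes $t_1,\dots,t_m$, which are independent and uniformly distributed on $\T^d$. This amounts to the linear system
\begin{equation}\label{system}
Ax=b,\qquad A_{j,\gamma}=e(\gamma\cdot t_j),\quad b_j=f(t_j).
\end{equation}
Strohmer and Vershynin \cite{SV} proved that the randomized Kaczmarz method solves a consistent system at a rate which depends only on the scaled condition number of $A$. They tested it on two random models: a weighted form of \eqref{system}, and Gaussian matrices. For Gaussian matrices they could predict its cost at every ratio $m/n>1$, because the smallest singular value is known there. For \eqref{system} with general $\Gamma$, no comparable information has been available.

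Two facts are known for every $\Gamma$. The matrix $A$ almost surely has full rank as soon as $m\ge n$ \cite{BG}, and it is well conditioned with high probability when $m\ge Cn\log n$ \cite{Rud,GPR}. The second fact holds for all bounded orthonormal systems and underlies the theory of least squares with random samples \cite{CDL}. In that generality the logarithm cannot be removed. For step functions or Walsh functions, the sampling matrix is singular until all of $n$ cells have received a node.

The known ways around the logarithm give up independence: the nodes are selected or thinned out according to $\Gamma$, see \cite{BSS,DC} and the survey \cite{KU}. Small ball methods such as \cite{KM} retain independence, but they need every function in the space to be large on a fixed portion of the domain, which fails for the Dirichlet kernel. For consecutive frequencies, simulations in \cite{NCV} suggest a power law for the small singular values when $m/n>1$ is fixed, while for $m=n$ the smallest singular value can be as small as $\exp(-c\sqrt n)$ \cite{TW}. For general $\Gamma$ and $m=o(n\log n)$ we know of no earlier lower bound that is better than exponentially small in $n$.

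In this paper we prove two such bounds, cf.~Section~\ref{s:main}. The first is quasi-polynomial in $n$ and in the size of the frequencies, and it holds at {\em every oversampling ratio above one}. The second is within a factor $n^\eps$ of the ideal bound, holds for frequencies of any size, and needs the oversampling ratio $C\eps^{-1}(\log\log n)^3$. Neither assumes anything about the shape of $\Gamma$.

Both proofs start from a reduction given in Section~\ref{s:local}. If $A$ is ill conditioned with a probability that is not extremely small, then a {\em typical} sample can be made ill conditioned at a prescribed point by rejecting a few nodes as they arrive. This produces a polynomial that lives on a very small set, apart from a sparse background. Sections~\ref{s:first} and~\ref{s:second} show in two different ways that such a polynomial cannot exist. Section~\ref{s:optim} discusses optimality.

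\medskip
{\bf Condition numbers.} As in \cite{SV}, $\|A^{-1}\|_2$ is the reciprocal of the smallest singular value of $A$, and $\|A^{-1}\|_F$ is the Frobenius norm of the pseudoinverse. The usual and the scaled condition numbers are
$$
k(A)=\|A\|_2\|A^{-1}\|_2,\qquad \kappa(A)=\|A\|_F\|A^{-1}\|_2 .
$$
For \eqref{system} we have $k(A)^2\le\kappa(A)^2=mn\|A^{-1}\|_2^2$. The letters $C,c,C_0,\dots$ denote positive absolute constants, and $|S|$ is the Lebesgue measure of $S\subset\T^d$.

\section{The smallest singular value of the sampling matrix}\label{s:main}

Our first result concerns an oversampling ratio arbitrarily close to one.

\begin{theorem}\label{first}
Let $\Gamma\subset\Z^d$ be any set of $n\ge2$ frequencies with $\|\gamma\|_1\le N$ for all $\gamma\in\Gamma$. Let $0<\eta\le1$ and $m\ge(1+\eta)n$. Then with probability at least $1-1/n$,
\begin{equation}\label{firstest}
\|A^{-1}\|_2\le\exp\big(C\eta^{-4}\log^2n\,\log(nN)\big).
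\end{equation}
If $m\le2n$, the same bound holds for $k(A)$ and $\kappa(A)$.
\end{theorem}

For fixed $\eta$ and frequencies of polynomial size, the bound is $\exp(O(\log^3n))$. This covers hyperbolic crosses, polynomials of given total degree, and all subsets of $\{0,1\}^d$ when $d$ is at most polynomial in $n$. In these cases it suffices to know the samples to polylogarithmically many digits.

\begin{theorem}\label{second}
For every $0<\eps\le1$ there is $n_0(\eps)$ with the following property. Let $\Gamma\subset\Z^d$ be any set of $n\ge n_0(\eps)$ frequencies, and let
$$
m\ge C\eps^{-1}n(\log\log n)^3 .
$$
Then the event $\mathcal G=\{\|A^{-1}\|_2^2\le n^\eps/m\}$ has probability at least $1-1/n$, and
\begin{equation}\label{noise}
\E\big[\|A^{-1}\|_F^2\,\one_{\mathcal G}\big]\le\frac nm\Big(1+3\sqrt{\frac nm}\Big).
\end{equation}
\end{theorem}

\subsection{Almost quadratic time}

All rows of $A$ have the same length, so the method of \cite{SV} projects in each step onto a uniformly chosen equation of \eqref{system}. By \cite{SV}, its iterates satisfy
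$$
\E\|x_k-x\|_2^2\le(1-\kappa(A)^{-2})^k\,\|x_0-x\|_2^2,
$$
where the expectation is over the choice of equations. On $\mathcal G$ we have $\kappa(A)^2\le n^{1+\eps}$. Hence, once $A$ is formed, relative accuracy $\delta$ costs $O(n^{2+\eps}\log(1/\delta))$ operations. The number of samples does not depend on $\delta$.

If the samples carry independent centered errors of variance $\sigma^2$, the least squares solution has mean square error $\sigma^2\|A^{-1}\|_F^2$. For any nodes whatsoever, $\|A^{-1}\|_F^2\ge n^2/\|A\|_F^2=n/m$. Thus the right hand side of \eqref{noise} is asymptotically the smallest possible.

\section{From rare events to typical samples}\label{s:local}

Let $V$ be the space of polynomials with frequencies in $\Gamma$, with the norm $\|\cdot\|$ of $L^2(\T^d)$. We identify $f\in V$ with its coefficient vector and define unit vectors $u(t)$ by $f(t)=\sqrt n\,u(t)^*f$. Then $\int u(t)u(t)^*dt=I/n$. For a finite multiset $\Lambda\subset\T^d$ let
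$$
M_\Lambda=\sum_{t\in\Lambda}u(t)u(t)^* .
$$
Given a level $a\ge1$, we put
\begin{equation}\label{q}
q_\Lambda(y)=u(y)^*(M_\Lambda+e^{-a}I)^{-1}u(y)
=\max_{0\ne f\in V}\frac{|f(y)|^2}{\sum_{t\in\Lambda}|f(t)|^2+ne^{-a}\|f\|^2},
\end{equation}
$$
X_\Lambda(y)=\log(1+q_\Lambda(y)),\qquad h(\Lambda)=\log\det(M_\Lambda+e^{-a}I).
$$
Both $q_\Lambda$ and $X_\Lambda$ decrease when nodes are added, and they are unchanged when $\Lambda$ and $y$ are translated together. Writing $\Lambda+y$ for $\Lambda$ with the node $y$ adjoined, we have
\begin{equation}\label{increment}
h(\Lambda+y)-h(\Lambda)=X_\Lambda(y)\in[0,2a].
\end{equation}
For $\Lambda=\{t_1,\dots,t_m\}$ we write $M_m,q_m,X_m,h_m$. Thus $A^*A=nM_m$.

The next lemma is in the spirit of Marton's coupling proof of concentration \cite{Mar} and of its online version \cite{EMM}. For us it is essential that nodes are only rejected, and that each decision is made without looking ahead.

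\begin{lemma}\label{online}
Let $\mathcal B$ be a measurable family of multisets which is closed under removal of nodes, and let $\P(\{t_1,\dots,t_m\}\in\mathcal B)\ge e^{-H}$. Let $0<\beta<1$. Keep each node independently with probability $1-\beta$, and let $\Lambda_j$ consist of the kept nodes among $t_1,\dots,t_j$. Then there are random sets $F_0,\dots,F_{m-1}\subset\T^d$, with $F_j$ determined by the first $j$ steps, such that
$$
\sum_j\E|F_j|\le H/\beta\qquad\text{and}\qquad
\Lambda_j':=\{t_i\in\Lambda_j:\ t_i\notin F_{i-1}\}\in\mathcal B\quad\text{for all }j\le m.
$$
\end{lemma}

\begin{proof}
Let $p_k(\Lambda)$ be the probability that $\Lambda$, together with $k$ fresh uniform nodes, belongs to $\mathcal B$. Put $\Phi_j=-\log p_{m-j}(\Lambda_j')$, so that $\Phi_0\le H$. Given $\Lambda'_j$ with $\Phi_j<\infty$, define
$$
\xi(y)=\frac{p_{m-j-1}(\Lambda_j'+y)}{p_{m-j-1}(\Lambda_j')}\in[0,1],\qquad F_j=\{\xi<1-\beta\}.
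$$
Then $\Phi_{j+1}$ is finite too, and finiteness of $\Phi_j$ implies $\Lambda'_j\in\mathcal B$. Note that $p_{m-j}(\Lambda_j')=p_{m-j-1}(\Lambda_j')\int\xi$, and that $(1-\beta)\log(1/\xi)\le1-\xi$ outside $F_j$. Conditionally on the first $j$ steps, the mean of $\Phi_{j+1}-\Phi_j$ is therefore
$$
\log\int\xi+(1-\beta)\int_{F_j^c}\log\frac1\xi\le-\int(1-\xi)+\int_{F_j^c}(1-\xi)\le-\beta|F_j| .
$$
We sum over $j$ and use $\Phi_m\ge0$.
\end{proof}

In the following statement, $S$ is the small set and $B$ is the background.

\begin{proposition}\label{local}
Let $m=m_0+3w$ with positive integers $m_0,w$, and let $0<\tau<1$. Suppose that $\P(q_m(0)\ge\tau e^a)\ge e^{-H}$. Then there are a random $f\in V$ and random sets $S,B\subset\T^d$ such that
\begin{itemize}
\item[(a)] $\|f\|\le1$ and $|f(0)|^2\ge\tau n$;
\item[(b)] $\E|S|\le51Hm/w^2$;
\item[(c)] the law of $B$ is translation invariant, and
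$$\P(0\in B)\le\P(X_{m_0}(0)>a/8)+e^{-2w^2/m};$$
\item[(d)] $|f|^2\le ne^{-3a/4}$ outside $S\cup B$, and
$$\E\int_{(S\cup B)^c}|f|^2\le\frac{6n}{w}\,e^{-3a/4}\log\frac1\tau .$$
\end{itemize}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{online} to $\mathcal B=\{\Lambda:q_\Lambda(0)\ge\tau e^a\}$ with $\beta=w/m\le1/3$. Put
$$
B_j=\{X_{\Lambda_j}>a/8\},\qquad S_j=F_j\cup\{X_{\Lambda'_j}-X_{\Lambda_j}>a/8\},
$$
$$
f_j=e^{-a/2}\,q_{\Lambda_j'}(0)^{-1/2}\,(M_{\Lambda_j'}+e^{-a}I)^{-1}u(0).
$$
Then $f_j^*(M_{\Lambda_j'}+e^{-a}I)f_j=e^{-a}$ and $|f_j(0)|^2=ne^{-a}q_{\Lambda'_j}(0)$, which gives (a). Outside $S_j\cup B_j$ we have $1+q_{\Lambda'_j}\le e^{a/4}$, so \eqref{q} gives the pointwise bound in (d).

The difference $h(\Lambda_j)-h(\Lambda_j')$ starts at zero and stays nonnegative. By \eqref{increment}, its increment has conditional mean
$$
(1-\beta)\Big(\int_{F_j}X_{\Lambda'_j}-\int(X_{\Lambda'_j}-X_{\Lambda_j})\Big).
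$$
Hence $\sum_j\E\int(X_{\Lambda'_j}-X_{\Lambda_j})\le2aH/\beta$. The integrand is nonnegative, so Markov's inequality yields
\begin{equation}\label{sum1}
\sum_j\E|S_j|\le17H/\beta .
\end{equation}

Next, by the Sherman--Morrison formula, adjoining a node $y$ to $\Lambda'_j$ multiplies $q_{\Lambda'_j}(0)$ by
$$
1-\frac{|f_j(y)|^2}{ne^{-a}(1+q_{\Lambda'_j}(y))}.
$$
The total decrease of $\log q_{\Lambda_j'}(0)$ over all steps is at most $\log(1/\tau)$. Using $-\log(1-s)\ge s$ and $1-\beta\ge1/2$, we obtain
\begin{equation}\label{sum2}
\sum_j\E\int_{(S_j\cup B_j)^c}|f_j|^2\le2ne^{-3a/4}\log(1/\tau).
\end{equation}
There is a deterministic index $j$ with $m-w\le j<m$ for which the $j$-th terms in \eqref{sum1} and \eqref{sum2} are both at most $3/w$ times the respective right hand sides. We take $(f,S,B)=(f_j,S_j,B_j)$, and (b) and (d) follow.

Finally, $\Lambda_j$ consists of a binomial number of independent uniform nodes. This number has mean at least $m-2w=m_0+w$. By Hoeffding's inequality it is less than $m_0$ with probability at most $e^{-2w^2/m}$, which proves (c).
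\end{proof}

\section{Oversampling close to one}\label{s:first}

The idea is to test the polynomial of Proposition~\ref{local} on a second sample, whose nodes come in tight clusters. There are few clusters, so they usually miss $S$. On the other hand, a determinant estimate shows that clustered nodes carry nearly as much information as independent ones.

Choose $v\in\{1,\dots,n^2\}^d$ such that the integers $\gamma\cdot v$, $\gamma\in\Gamma$, are distinct. A random $v$ fails with probability at most $\binom n2n^{-2}<1$, so this is possible. Put
$$
D=n^2N\ge\max_\gamma|\gamma\cdot v|,\qquad \rho=\frac1{400nD}.
$$
For $1\le r\le n$, the {\em cluster} with base point $y$ consists of the nodes $y+l\rho v$, $0\le l<r$.

\begin{lemma}\label{det}
Let $J$ be the union of $\nu=\lceil n/r\rceil$ clusters with independent uniform base points. Then
$$
\E\log\det M_J\ge-n\log n-n(r-1)\log(1/\rho).
$$
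\end{lemma}

\begin{proof}
Order $\Gamma$ by increasing $\gamma\cdot v$ and cut it into consecutive groups $\Gamma_1,\dots,\Gamma_\nu$, all of size $r$ except possibly the last. From the $i$-th cluster take the first $\#\Gamma_i$ nodes. Let $\Delta$ be the determinant of the resulting $n\times n$ matrix $(e(\gamma\cdot t))$. Then $\det M_J\ge n^{-n}|\Delta|^2$.

Replace each base point $y_i$ by $y_i+s_iv$ with independent uniform $s_i\in\T$; this does not change the distribution. For fixed $y_1,\dots,y_\nu$, the determinant is a Laurent polynomial in the variables $z_i=e(s_i)$. Expand it along the clusters by Laplace's formula. The lexicographically lowest monomial arises from just one term, in which the $i$-th cluster is paired with $\Gamma_i$. Up to a unimodular factor, its coefficient is a product of Vandermonde determinants, with modulus
$$
\prod_i\ \prod_{\{\gamma,\gamma'\}\subset\Gamma_i}|e(\rho\gamma\cdot v)-e(\rho\gamma'\cdot v)|\ge\rho^{\,n(r-1)/2}.
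$$
By Jensen's formula, applied to $z_1,\dots,z_\nu$ in turn, the mean of $\log|\Delta|$ is at least the logarithm of this modulus.
\end{proof}

We shall also use the bound
\begin{equation}\label{amgm}
h(\Lambda)\le n\log(1+\#\Lambda/n),
\end{equation}
which follows from the inequality of arithmetic and geometric means.

\begin{proof}[Proof of Theorem~\ref{first}]
Adding rows can only decrease $\|A^{-1}\|_2$, so we are free to discard nodes.

Suppose first that $\eta^2n\le C_0\log n$, where $C_0$ is a large constant. Since $\tr M_n=n$, we have $\det M_n\le1$ and $\lambda_{\min}(M_n)\ge e^{-1}\det M_n$. Lemma~\ref{det} with $r=1$ and Markov's inequality give $\det M_n\ge\exp(-n^2\log n)$ with probability at least $1-1/n$. This implies \eqref{firstest}, because $\eta^{-4}\log^2n\ge n^2/C_0^2$.

Now let $\eta^2n>C_0\log n$. Put $w=\lfloor\eta n/4\rfloor\ge\eta n/8$, $m_0=n+w$ and $m=n+4w\le2n$. Let
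$$
H=\log(2n^2),\quad K=\frac{51Hmn}{w^2},\quad r=\lceil100K\rceil,\quad a=C'r^2\log(nN),
$$
with a large constant $C'$. Then $1/\eta\le r\le C\eta^{-2}\log n$, and $r\le n$ by the choice of $C_0$. It suffices to show that $\lambda_{\min}(M_m)\le e^{-a}$ has probability at most $1/n$. Assume the contrary.

If $g\in V$ is a unit eigenvector of $M_m$ with eigenvalue at most $e^{-a}$, then $q_m\ge e^a|g|^2/(2n)$ by \eqref{q}. As $|g|^2\le n$, the set $\{|g|^2\ge1/2\}$ has measure at least $1/(2n)$. By translation invariance,
$$
\P\big(q_m(0)\ge e^a/(4n)\big)\ge\frac1{2n^2}=e^{-H}.
$$
So Proposition~\ref{local} applies with $\tau=1/(4n)$. It provides $f,S,B$ with $|f(0)|^2\ge1/4$ and $\E|S|\le K/n$.

The numbers $\E X_j(0)=\E h_{j+1}-\E h_j$ decrease in $j$. Hence \eqref{amgm} and Lemma~\ref{det} with $r=1$ give
$$
\E X_{m_0}(0)\le\frac{\E h_{m_0}-\E h_n}{w}\le\frac nw\log(3n)\le8r\log(3n).
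$$
By (c), and since $e^{-2w^2/m}\le e^{-\eta^2n/64}\le1/(16n)$, we have
\begin{equation}\label{theta}
\theta:=\P(0\in B)\le\frac{64r\log(3n)}a+\frac1{16n}\le0.4 .
\end{equation}

Let $\nu=\lceil n/r\rceil\le2n/r$, and draw $2\nu$ uniform base points $y_1,\dots,y_{2\nu}$, independent of each other and of $(f,S,B)$. Let $J_i$ be the union of the clusters with base points in $\{y_1,\dots,y_i\}\setminus B$, and let $J=J_{2\nu}$. It has at most $4n$ nodes. We estimate
$$
Q=\E\big[X_J(0)\one_{\{0\notin B\}}\big]=\E\int_{B^c}X_J
$$
from both sides. The two expressions agree because the law of $(B,J)$ is translation invariant.

{\em Lower bound.} The probability that some base point lies in $S$ is at most $2\nu K/n\le0.04$. For fixed $f$ and $y$, the function $s\mapsto|f(y+sv)|^2-ne^{-3a/4}$ is a trigonometric polynomial of degree at most $2D$. Unless it vanishes identically, it has at most $4D$ zeros in $\T$. So a uniformly placed cluster has $|f|^2\le ne^{-3a/4}$ at its base point, but not at all of its nodes, with probability at most $4Dr\rho$. For all clusters together this probability is at most $16nD\rho=0.04$.

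By (d), with probability at least $0.92$ we thus have $|f|^2\le ne^{-3a/4}$ on all of $J$. In that case \eqref{q} gives
$$
q_J(0)\ge\frac{1/4}{4n^2e^{-3a/4}+ne^{-a}}\ge e^{a/2}.
$$
Together with \eqref{theta}, this shows that $Q\ge a/4$.

{\em Upper bound.} For $i<2\nu$, the base point $y_{i+1}$ is independent of $(B,J_i)$. By \eqref{increment},
$$
\E h(J_{i+1})-\E h(J_i)\ge\E\int_{B^c}X_{J_i}\ge Q .
$$
Hence $\nu Q\le\E h(J)-\E h(J_\nu)$, and $h(J)\le n\log5$ by \eqref{amgm}. Discarding a cluster lowers $h$ by at most $2ar$, and each cluster is discarded with probability $\theta$. Therefore Lemma~\ref{det} gives
$$
\E h(J_\nu)\ge-n\log n-nr\log(1/\rho)-2ar\nu\theta .
$$
Since $\nu\ge n/r$ and $r\le n$, we conclude from \eqref{theta} that
$$
Q\le r\log(5n)+r^2\log(1/\rho)+2ar\theta\le C''r^2\log(nN)+a/8,
$$
where $C''$ does not depend on $C'$. For $C'>8C''$ this contradicts the lower bound.

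The last assertion of the theorem follows from $\kappa(A)^2=mn\|A^{-1}\|_2^2$.
\end{proof}

\section{Oversampling by a power of $\log\log n$}\label{s:second}

Here the clusters are replaced by an uncertainty principle of Nazarov \cite{Naz}.

\begin{theorem}[Nazarov]\label{nazarov}
There is an absolute constant $C_0\ge1$ such that every trigonometric polynomial $f$ on $\T$ with at most $n$ terms satisfies
$$
\|f\|_{L^2(\T)}\le C_0\,e^{C_0n|Z|}\,\|f\|_{L^2(\T\setminus Z)}
$$
for all measurable sets $Z$ with $|Z|\le1/2$.
\end{theorem}

The same inequality holds on $\T^d$. Indeed, for $v=(1,R,\dots,R^{d-1})$ and integers $R\to\infty$, the distribution of $|f(sv)|^2$, $s\in\T$, converges to that of $|f|^2$, as one sees from the moments. The infimum of $\int_{Z^c}|f|^2$ over sets $Z$ of given measure is an integral of the quantile function of $|f|^2$, and so it passes to the limit.

Let $P$ be the orthogonal projection of $L^2(\T^d)$ onto $V$. If $\phi\in L^2$ vanishes outside $Z$ and $|Z|\le1/2$, then $P\phi=-(I-P)\phi$ outside $Z$. Hence
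\begin{equation}\label{leak}
\|\phi\|\le2C_0\,e^{C_0n|Z|}\,\|(I-P)\phi\| .
\end{equation}

\subsection{An uncertainty principle with a background}

We cannot apply Theorem~\ref{nazarov} to $S\cup B$, since $B$ is far too large. We show instead that $B$ may be ignored if it is far from the origin in a suitable sense.

The operator $P$ is convolution with $\sum_{\gamma\in\Gamma}e(\gamma\cdot t)$. Write the squared modulus of this kernel as $n\omega(t)$, so that $\omega$ is an even probability density. For $B\subset\T^d$ let
$$
\psi_B=\sum_{k\ge0}2^{-k-1}\,\omega^{*k}*\one_B ,
$$
where the term with $k=0$ is $\frac12\one_B$. Then $0\le\psi_B\le1$, $\psi_B\ge1/2$ on $B$, and $\omega*\psi_B\le2\psi_B$.

\begin{lemma}\label{robust}
There is an absolute constant $C_1\ge1$ with the following property. Let $2\le K\le n/2$, and let $L\ge C_1K\log K$ be an integer. Suppose that $|S|\le K/n$ and $\psi_B(0)\le e^{-L}$. If $f\in V$ satisfies $\|f\|\le1$ and $\int_{(S\cup B)^c}|f|^2\le e^{-2L}$, then $|f(0)|^2\le ne^{-L/5}$.
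\end{lemma}

The proof is a form of multiscale analysis, cf.~\cite{FS}. The peaks of an envelope of $f$ are counted as in the theory of persistence \cite{EH}.

\begin{proof}
{\em Step 1: layers.} Let $\Omega_i=\{e^{-i-1}<\psi_B\le e^{-i}\}$ for $0\le i<L$, and let $\Omega_L=\{\psi_B\le e^{-L}\}$. Then $B\subset\Omega_0$ and $0\in\Omega_L$. From $\omega*\psi_B\le2\psi_B$ we get
\begin{equation}\label{layers}
\int_{\Omega_j}\omega(x-y)\,dy\le6e^{-(i-j)}\qquad\text{for }x\in\Omega_i,\ j\le i .
\end{equation}
Put $Z_0=\Omega_0$. For $1\le i\le L$ put $Z_i=S\cap\Omega_i$ and $\mu_i=n|Z_i|$, so that $\sum\mu_i\le K$. Estimating the Hilbert--Schmidt norm by \eqref{layers}, we have
\begin{equation}\label{coupling}
\|\one_{Z_i}P\one_{Z_j}\|\le\sqrt{6\mu_{\max(i,j)}}\;e^{-|i-j|/2}\qquad\text{for }(i,j)\ne(0,0).
\end{equation}
Write $f=\sum_{i=0}^Lf_i+g$ with $f_i=f\one_{Z_i}$. Then $\|g\|\le e^{-L}$. Let $\alpha_0=1$ and $\alpha_i=\|f_i\|$ for $i\ge1$, and define
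$$
\ell(\sigma)=\max_{0\le j\le L}\big(\log\alpha_j-|\sigma-j|/4\big),\qquad\sigma\ge0 .
$$
This function is piecewise linear with slopes $\pm1/4$, and $-\sigma/4\le\ell(\sigma)\le\ell(0)=0$. We call its local maxima {\em peaks}. Each peak is an integer $i\le L$ with $\ell(i)=\log\alpha_i$.

Since $f=Pf$, inequality \eqref{layers} at $x=0$ gives
\begin{equation}\label{atzero}
|f(0)|\le\sum_j\sqrt{6n}\,e^{-(L-j)/2}\alpha_j+\sqrt n\,\|g\|\le C\sqrt n\,e^{\ell(L)} .
\end{equation}
Let $U$ be the total increase of $\ell$. Then $\ell(L)\le2U-L/4$. We shall prove that $U\le CK\log K$. For large $C_1$ this gives $\ell(L)\le-L/8$, and the lemma follows from \eqref{atzero}.

{\em Step 2: there are at most $CK$ peaks.} At a peak $i\ge1$ we have $\alpha_j\le\alpha_ie^{|i-j|/4}$ for all $j$, and $\|g\|\le\alpha_i/2$. From $f_i=\one_{Z_i}Pf$ and \eqref{coupling} we obtain
$$
\frac12\le\sum_j\sqrt{6\mu_{\max(i,j)}}\;e^{-|i-j|/4}.
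$$
By the Cauchy--Schwarz inequality, $\sum_j\mu_{\max(i,j)}e^{-|i-j|/4}\ge c$. The sum of the left hand side over all $1\le i\le L$ is at most $CK$, which proves the claim.

{\em Step 3: a high peak needs much mass.} Let $(\sigma_1,\sigma_2)$ be a component of $\{\ell>z\}$ which does not contain $0$. Then $\ell(\sigma_1)=\ell(\sigma_2)=z$. The component contains a peak, so $\sigma_1<L$ and $z\ge-L/4$. Let $\mathcal I$ be the set of integers $i\le L$ in the component, and let $\phi=\sum_{i\in\mathcal I}f_i$. As $(I-P)f=0$ and $f-\phi$ is orthogonal to $\phi$,
$$
\|(I-P)\phi\|^2=\langle P(f-\phi),\phi\rangle
=\sum_{i\in\mathcal I,\ j\notin\mathcal I}\langle Pf_j,f_i\rangle+\langle Pg,\phi\rangle .
$$
If $i\in\mathcal I$ and $j\notin\mathcal I$, then $\sigma_1$ or $\sigma_2$ lies between $i$ and $j$, and hence $\alpha_i\alpha_j\le e^{2z}e^{|i-j|/4}$. Also $\|g\|\le e^{2z}$. By \eqref{coupling} we get $\|(I-P)\phi\|^2\le C\sqrt K\,e^{2z}$. Now \eqref{leak} shows that
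\begin{equation}\label{height}
\max_{(\sigma_1,\sigma_2)}\ell-z\le\log\|\phi\|-z\le C_0\sum_{i\in\mathcal I}\mu_i+C\log K .
\end{equation}

{\em Step 4: counting.} Rank the peaks by height, breaking ties in favor of the left one, so that $0$ ranks highest. For a peak $i\ge1$, let $\delta_i$ be the supremum of those $\delta>0$ for which the component of $\{\ell>\ell(i)-\delta\}$ containing $i$ contains no peak of higher rank. For almost every $z$, the number of upcrossings of the level $z$ equals the number of components of $\{\ell>z\}$ not containing $0$. Assigning to each component its highest ranking peak and integrating over $z$, we find $U=\sum_i\delta_i$.

Fix $\delta>0$, and consider the components just described for all peaks with $\delta_i>\delta$. They do not contain $0$. They are also pairwise disjoint: if two of them met, the component of the lower ranking peak would contain the other peak. If $\delta\ge2C\log K$, with $C$ as in \eqref{height}, each of them has $\sum_{\mathcal I}\mu_i\ge\delta/(2C_0)$. So there are at most $2C_0K/\delta$ of them, and none if $\delta>2C_0K$. For smaller $\delta$ we use Step 2. Altogether,
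$$
U=\int_0^\infty\#\{i:\delta_i>\delta\}\,d\delta\le C'K\log K+2C_0K\log(2C_0K),
$$
as required.
\end{proof}

\subsection{Iteration}

Let $\mathcal N(m,s)$ be the expected proportion of the eigenvalues of $M_m$ that are at most $e^{-s}$. It decreases in both arguments.

We use the matrix Chernoff inequalities \cite{Tro} in the following form. Let $Y$ be a sum of independent positive semidefinite matrices of size at most $n$ and norm at most $R$.
\begin{itemize}
\item If $\lambda_{\min}(\E Y)\ge\mu$, then $\P(\lambda_{\min}(Y)\le\mu/2)\le ne^{-\mu/(8R)}$.
\item If $\|\E Y\|\le1$ and $R=1$, then $\P(\|Y\|\ge t)\le n(e/t)^t$ for $t\ge e$.
\end{itemize}

\begin{proposition}\label{step}
Let $p\ge100$, let $n$ be sufficiently large in terms of $p$, and let $s$ be an integer with $18\log\log n\le s\le\log n$. Let $m=m_0+3w$ with positive integers $m_0,w$ and $w^2\ge C_2\,p\,mn\log\log n$. Then
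$$
\mathcal N(m_0,s)\le e^{-ps}\quad\text{implies}\quad\mathcal N(m+n,20s)\le e^{-20ps}.
$$
\end{proposition}

\begin{proof}
Put $a=10s$ and $\tau=e^{-s/6}\le\log^{-3}n$. Note that $w^2\ge mn$, and hence $w\ge n$. We first claim that
\begin{equation}\label{pointwise}
\P(q_m(0)\ge\tau e^a)<e^{-21ps}.
\end{equation}
Otherwise Proposition~\ref{local} applies with $H=21ps$ and provides $f,S,B$.

Let $\Pi_0$ be the spectral projection of $M_{m_0}$ onto the eigenvalues at most $e^{-s}$. Then $q_{m_0}(0)\le e^s+e^a\|\Pi_0u(0)\|^2$. By translation invariance, $\E\|\Pi_0u(0)\|^2=\mathcal N(m_0,s)$. If $X_{m_0}(0)>a/8$, then $q_{m_0}(0)>2e^s$, and this has probability at most $e^{9s-ps}$. So (c) gives
$$
\E\psi_B(0)=\P(0\in B)\le e^{-91s}+e^{-2n}\le2e^{-91s}.
$$
Let $K=s/(C_1\log s)$ and $L=s$; these satisfy the conditions of Lemma~\ref{robust}. For large $C_2$, part (b) gives $\E|S|\le K/(2n)$. Part (d) gives $\E\int_{(S\cup B)^c}|f|^2\le se^{-7s}$. By Markov's inequality, all hypotheses of Lemma~\ref{robust} hold simultaneously with positive probability. In that case $|f(0)|^2\le ne^{-s/5}<\tau n$, contrary to (a). This proves \eqref{pointwise}.

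Now fix $t_1,\dots,t_m$ and let $Z=\{q_m\ge\tau e^a\}$. By \eqref{pointwise}, $\E|Z|\le e^{-21ps}$. Let $\Pi$ be the spectral projection of $M_m$ onto the eigenvalues at most $e^{-a}$, and let $W$ be its range. For $y\notin Z$ we have $\|\Pi u(y)\|^2\le2e^{-a}q_m(y)\le2\tau$. The quadratic form $\int_Z|g|^2$ has trace $n|Z|$ on $V$. So it is at most $\frac12\|g\|^2$ on a subspace $W_1\subset W$ of codimension at most $2n|Z|$ in $W$.

Let $Y$ be the sum of $u(t_j)u(t_j)^*$ over those $m<j\le m+n$ with $t_j\notin Z$. The compression of $Y$ to $W_1$ has mean at least $I/2$, and its summands have norm at most $2\tau$. Also $\|\E Y\|\le1$. By the Chernoff inequalities, outside an event of probability at most $2e^{-\log^2n}$,
$$
g_1^*Yg_1\ge\tfrac14\|g_1\|^2\quad\text{for all }g_1\in W_1,\qquad\|Y\|\le\log^2n .
$$
For $g=g_1+g_2$ with $g_1\in W_1$ and $g_2\perp W$, we then have
$$
\|g_2\|\le e^{a/2}\|M_m^{1/2}g\|,\qquad\|g_1\|\le2\|Y^{1/2}g\|+2\|g_2\|\log n .
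$$
Since $M_{m+n}\succeq M_m+Y$ and $e^a\ge\log^{180}n$, it follows that $g^*M_{m+n}g>e^{-2a}\|g\|^2$ for all nonzero $g\in W_1\oplus W^\perp$. So at most $2n|Z|$ eigenvalues of $M_{m+n}$ are at most $e^{-2a}$. Thus
$$
\mathcal N(m+n,20s)\le2e^{-21ps}+2e^{-\log^2n}\le e^{-20ps}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{second}]
For a unit vector $u$ we have $e^{-uu^*}=I-(1-e^{-1})uu^*$. The Golden--Thompson inequality, applied once for each node, therefore gives $\E\tr e^{-M_m}\le ne^{-5m/(8n)}$. Hence, for every $m$,
\begin{equation}\label{base}
\E\,\#\Big\{\text{eigenvalues of $M_m$ that are at most }\frac m{2n}\Big\}\le ne^{-m/(8n)}.
\end{equation}

Let $p=120/\eps$, and put
$$
m_*=\lceil C_3\,p\,n(\log\log n)^3\rceil,\qquad w=\big\lceil\sqrt{C_2\,p\,m_*n\log\log n}\,\big\rceil,
$$
$$
s_j=20^j\lceil18\log\log n\rceil .
$$
By \eqref{base}, $\mathcal N(\lfloor m_*/2\rfloor,s_0)\le e^{-ps_0}$. We apply Proposition~\ref{step} with $s=s_0,s_1,\dots$ as long as $s\le\log n$. There are at most $\log\log n$ applications, and each uses $3w+n$ new nodes. For large $C_3$ they use at most $m_*/2$ nodes in total, so the condition on $w$ holds throughout. By monotonicity of $\mathcal N$,
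\begin{equation}\label{tail}
\mathcal N(m,s)\le e^{-ps/20}=e^{-6s/\eps}\qquad\text{for all }m\ge m_*\text{ and }s_0\le s\le\log n .
\end{equation}

Write $\zeta=m/n$, so that $\mathcal G=\{\lambda_{\min}(M_m)\ge\zeta n^{-\eps}\}$. If $\zeta\le\log^2n$, then \eqref{tail} with $s=\frac\eps2\log n$ gives $\P(\mathcal G^c)\le n^{-2}$. If $\zeta>\log^2n$, then \eqref{base} gives $\P(\mathcal G^c)\le1/n$.

To prove \eqref{noise}, note that $\|A^{-1}\|_F^2$ is the average of $1/\lambda$ over the eigenvalues $\lambda$ of $M_m$. On $\mathcal G$ all of them exceed $1/n$. We split them into three ranges.
\begin{itemize}
\item For $\lambda>\zeta/2$ we have $1/\lambda\le1/\zeta+2|\lambda-\zeta|/\zeta^2$. Since $\E\tr(M_m-\zeta I)^2\le m$, this range contributes at most $\zeta^{-1}+2\zeta^{-3/2}$ to the expectation.
\item By \eqref{base}, the range $e^{-\zeta/16}<\lambda\le\zeta/2$ contributes at most $e^{-\zeta/16}$.
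\item For the range $1/n<\lambda\le e^{-\zeta/16}$, we use \eqref{tail} with $s=\zeta/16+i$, $i=0,1,\dots$, as long as $s\le\log n$. Its contribution is at most the sum of the terms $e^{s+1}e^{-6s}$, which is less than $3e^{-5\zeta/16}$.
\end{itemize}
For large $n$, the total is at most $\zeta^{-1}+3\zeta^{-3/2}$.
\end{proof}

\section{Optimality}\label{s:optim}

Some loss of conditioning is unavoidable whenever $m=o(n\log n)$. The reason is the familiar one, namely a large gap between the nodes.

\begin{proposition}\label{lower}
Let $\Gamma=\{0,\dots,n-1\}$ and $n\le m\le\frac1{12}n\log n$. With probability tending to one as $n\to\infty$,
$$
k(A)^2\ge m\|A^{-1}\|_2^2\ge\frac{c\,n^{n/(6m)}}{\log n}.
$$
\end{proposition}

\begin{proof}
The first inequality holds because the columns of $A$ have length $\sqrt m$. Let $\delta=(\log m)/(4m)$. With probability tending to one, some arc of length $2\delta$ is free of nodes, and every arc of length $\delta$ contains at most $C\log m$ nodes. After a translation, the free arc is $(-\delta,\delta)$.

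Let $l=\lfloor n\delta/3\rfloor\ge1$ and $k=\lfloor n/l\rfloor$, and put $f(t)=\big(\frac1k\sum_{j=0}^{k-1}e(jt)\big)^l$. Then $f\in V$, and $\|f\|^2\ge1/n$ because $f(0)=1$. Since $2k\delta\ge3$, we have
$$
|f(t)|\le(2k|t|)^{-l}\le e^{-l}\delta/|t|\qquad\text{for }\delta\le|t|\le1/2 .
$$
Hence $\sum_j|f(t_j)|^2\le Ce^{-2l}\log m$. It remains to note that $e^{2l}\ge e^{-2}n^{n/(6m)}$.
\end{proof}

Thus the bound of Theorem~\ref{first} cannot be better than a power of $n$, and the factor $n^\eps$ in Theorem~\ref{second} cannot be replaced by a power of $\log n$.

Both theorems also fail for general orthonormal systems of unimodular functions. The functions $t\mapsto e(k\lfloor nt\rfloor/n)$, $0\le k<n$, form such a system. Its sampling matrix is singular with probability tending to one when $m\le\frac12n\log n$, because one of the $n$ intervals on which the functions are constant receives no node.

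\section{Some open problems}

Our results leave the following questions unanswered.

\medskip
\noindent{\bf Polynomial bounds at constant oversampling:} We expect that $k(A)\le n^{C(\eta)}$ with high probability for every $\Gamma$ when $m=\lceil(1+\eta)n\rceil$. We have not proved this for any fixed $\eta$. The factor $(\log\log n)^3$ in Theorem~\ref{second} comes from three sources: the number of iterations enters twice, and Lemma~\ref{robust} loses a factor $\log K$.

\medskip
\noindent{\bf Large frequencies:} The size $N$ of the frequencies enters Theorem~\ref{first} only through the spacing within a cluster. It would be interesting to remove it.

\medskip
\noindent{\bf The choice of probabilities:} The experiments in \cite{SV} show that weighting the equations can speed up the Kaczmarz method considerably. It is natural to ask whether, for every $\Gamma$ and $m=O(n)$, there are with high probability weights for which the squared scaled condition number is $O(n)$. The method would then run in quadratic time.

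\begin{thebibliography}{99}
\bibitem{BG} R.~F.~Bass and K.~Gr\"ochenig. Random sampling of multivariate trigonometric polynomials. {\em SIAM J. Math. Anal.}, 36:773--795, 2004.
\bibitem{BSS} J.~Batson, D.~A.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. {\em SIAM J. Comput.}, 41:1704--1721, 2012.
\bibitem{CDL} A.~Cohen, M.~A.~Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. {\em Found. Comput. Math.}, 13:819--834, 2013.
\bibitem{DC} M.~Dolbeault and M.~A.~Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. {\em SIAM J. Numer. Anal.}, 62:1515--1538, 2024.
\bibitem{EH} H.~Edelsbrunner and J.~Harer. {\em Computational Topology: An Introduction}. American Mathematical Society, 2010.
\bibitem{EMM} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. In {\em Proc. SODA}, 2020.
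\bibitem{FS} J.~Fr\"ohlich and T.~Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. {\em Comm. Math. Phys.}, 88:151--184, 1983.
\bibitem{GPR} K.~Gr\"ochenig, B.~M.~P\"otscher, and H.~Rauhut. Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices. Preprint, 2007.
\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. {\em Int. Math. Res. Not.}, 2015:12991--13008, 2015.
\bibitem{KU} D.~Krieg and M.~Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
\bibitem{Mar} K.~Marton. A simple proof of the blowing-up lemma. {\em IEEE Trans. Inform. Theory}, 32:445--446, 1986.
\bibitem{Naz} F.~L.~Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. {\em St. Petersburg Math. J.}, 5:663--717, 1994.
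\bibitem{NCV} A.~Nordio, C.-F.~Chiasserini, and E.~Viterbo. Bandlimited field reconstruction for wireless sensor networks. arXiv:0707.1954, 2007.
\bibitem{Rud} M.~Rudelson. Random vectors in the isotropic position. {\em J. Funct. Anal.}, 164:60--72, 1999.
\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. {\em J. Fourier Anal. Appl.}, 15:262--278, 2009.
\bibitem{Tro} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{TW} G.~H.~Tucci and P.~A.~Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184, 2012.
\end{thebibliography}

\end{document}
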